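\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Hardness of Vector Retrieval with Similarity and Diversity:\\
How Short Can the Proof Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A retrieval system should return items that match a query without repeating one another. Vector Retrieval with Similarity and Diversity (VRSD) expresses both aims through one objective, the cosine between the query and the sum of $k$ selected vectors. Gao, Deng and Zhang proved its decision version NP-complete by two successive reductions, starting from subset sum. We give a proof with one reduction and no auxiliary problem: exact cover by 3-sets, written in incidence vectors, is already a special case of VRSD. The encoding is classical, and its correctness here follows from adding up coordinates. The shorter proof also shows more, namely that the problem is strongly NP-complete, even for binary candidates of equal length and equal relevance to the query.
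\end{abstract}

\section{Introduction}
Semantic search and retrieval-augmented generation choose a few vectors from a large collection to answer a query. Ranking by similarity alone can fill the answer with near-duplicates, so methods such as Maximal Marginal Relevance (MMR) \cite{mmr} subtract a weighted penalty for redundancy. Gao, Deng and Zhang \cite{gdz} proposed VRSD as an alternative that needs no weight: choose $k$ candidates whose sum points as nearly as possible along the query. Their main theorem says that deciding whether perfect alignment is attainable is NP-complete.

Their proof, the only one we know of, pads a subset sum instance to fix the size of a solution and then appends a coordinate to fix the scale of the sum. However, neither step is needed if one starts from exact cover by 3-sets (X3C), where size and scale are fixed from the outset. We use the standard encoding of X3C by incidence vectors and an all-ones target, as Natarajan \cite{natarajan} did for sparse approximation. What we add is the observation that, on these instances, cosine one means equality. Appendix~\ref{app:related} describes other earlier uses of the encoding.

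This note contributes the following.
\begin{itemize}
\item One-Step Proof: We prove the theorem of \cite{gdz} by a single chain of equivalences, with no lemma, padding or extra coordinate (Section~\ref{sec:main}).
\item Sharper Complexity Picture: The same proof gives strong NP-completeness. Two short supplements recover hardness in the plane and describe when dynamic programming applies (Sections~\ref{sec:plane} and~\ref{sec:dp}). The main proof uses neither.
\end{itemize}

\section{Analysis of the subset sum reduction}
\subsection{Limitations of Subset Sum}
Subset sum asks whether some nonempty subset of the integers $t_1,\dots,t_n$ adds up to $t$. It differs from VRSD in two ways, and \cite{gdz} spends one reduction on each.

First, a solution may have any size, whereas VRSD selects exactly $k$ items. Lemma~1 of \cite{gdz} therefore adds $n$ zeros and sets $k=n$, to show that an intermediate problem, $k$-subset sum, is hard. This step needs some care: the input must be allowed to contain repeated elements, and $t=0$ must be excluded, since the zeros alone would then be a solution.

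Second, subset sum asks for equality, whereas the cosine ignores scale. Theorem~1 of \cite{gdz} therefore replaces each $t_i$ by $[t_i,1]$ and $t$ by $[t,k]$.

\subsection{Sum Vector for Covering}
Both differences disappear when the task is to partition $3k$ elements into triples. Every solution uses exactly $k$ triples, and any $k$ triples contain $3k$ elements, counted with multiplicity. For example, take $k=2$, the query $q=[1,1,1,1,1,1]$, and the candidates
\[
v_1=[1,1,1,0,0,0],\qquad v_2=[0,0,0,1,1,1],\qquad v_3=[0,0,1,1,1,0].
\]
The disjoint pair gives $v_1+v_2=q$, while an overlapping pair gives $v_1+v_3=[1,1,2,1,1,0]$. Whichever pair is chosen, the coordinates of its sum add up to $6$. The only multiple of $q$ that can occur is thus $q$ itself.

\section{Vector retrieval with similarity and diversity}
\subsection{Problem Definition and Complexity}\label{sec:main}
As in \cite{gdz}, vectors have integer entries. We write $\cos(d,q)=d\cdot q/(\|d\|\,\|q\|)$. For $q\ne0$, this is defined and equal to $1$ exactly when $d=\alpha q$ for some $\alpha>0$.

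\begin{definition}
The VRSD decision problem \cite[Definition~3]{gdz}: An instance $(R,q,k)$ consists of a finite candidate set $R\subset\mathbb{Z}^m$, a nonzero query $q\in\mathbb{Z}^m$ and an integer $k\ge1$. Does $R$ have $k$ members whose sum $d$ satisfies $\cos(d,q)=1$?
\end{definition}

\begin{definition}
Exact cover by 3-sets (X3C): An instance $(U,F)$ lists a set $U$ of $3k$ elements, $k\ge1$, and a set $F$ of three-element subsets of $U$. Does $F$ contain an exact cover, that is, $k$ triples such that each element of $U$ lies in exactly one of them?
\end{definition}

X3C is NP-complete \cite[Problem SP2]{gj}, and this is the only complexity result we use. It comes earlier in the textbook development than the hardness of subset sum, which Garey and Johnson derive, through the partition problem, from three-dimensional matching, a special case of X3C.

\begin{theorem}[Gao, Deng and Zhang \cite{gdz}]\label{thm:main}
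The VRSD decision problem is NP-complete.
\end{theorem}

\begin{proof}
1. Membership in NP. Given $k$ candidates with sum $d$, check in integer arithmetic that $d\cdot q>0$ and $(d\cdot q)^2=(d\cdot d)(q\cdot q)$.

2. Reduction from X3C. Let $\mathbf{1}_C\in\{0,1\}^U$ be the incidence vector of $C\subseteq U$. Given $(U,F)$, construct in polynomial time
\begin{equation}\label{eq:instance}
R=\{\mathbf{1}_C : C\in F\},\qquad q=\mathbf{1}_U,\qquad k=|U|/3.
\end{equation}
Select any $k$ triples and let $d$ be the sum of their vectors, so that $d_u$ counts the selected triples containing $u$. Both $d$ and $q$ have coordinate sum $3k$, so $d=\alpha q$ forces $\alpha=1$. Hence
\[
\cos(d,q)=1\iff d=q\iff\text{the selected triples form an exact cover}.\qedhere
\]
\end{proof}

All vector entries in Eq.~\ref{eq:instance} are $0$ or $1$, so the problem is NP-complete in the strong sense. Moreover, the candidates are distinct, and each has length $\sqrt3$ and cosine $1/\sqrt{k}$ with the query. The difficulty of these instances therefore lies entirely in avoiding overlap among equally relevant items.

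\subsection{Hardness in the Plane}\label{sec:plane}
Theorem~\ref{thm:main} places no restriction on the dimension, but the instances built in \cite{gdz} are two-dimensional. That feature can be kept as well. Following Karp \cite{karp}, we read an incidence vector as a string of digits, and we then append the counting coordinate of \cite{gdz}.

\begin{proposition}\label{prop:plane}
The VRSD decision problem is NP-complete for $m=2$.
\end{proposition}

\begin{proof}
Take an X3C instance with $U=\{0,\dots,3k-1\}$. Put $w(C)=\sum_{u\in C}(k+1)^u$, an integer of $O(k\log(k+1))$ bits, and let
\[
R=\{[w(C),1]:C\in F\},\qquad q=[w(U),k].
\]
Distinct triples give distinct vectors. If $k$ triples cover each element $u$ exactly $d_u$ times, their vectors add up to $[\sum_u d_u(k+1)^u,\,k]$. By the second coordinate, this sum has cosine $1$ with $q$ exactly when it equals $q$. Since $0\le d_u\le k$ and expansions in base $k+1$ are unique, that happens exactly when every $d_u$ is $1$. Membership in NP was shown above.
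\end{proof}

\subsection{Scope of Dynamic Programming}\label{sec:dp}
Section~3.2 of \cite{gdz} argues informally that the unknown scalar in $d=\alpha q$ rules out a dynamic program like the one for subset sum. The answer in fact depends on the dimension. Let $R=\{v_1,\dots,v_n\}$ with $n\ge k$, and let $M$ be the largest absolute value of an entry of a candidate or of the query.

\begin{proposition}\label{prop:dp}
Unless $\mathrm{P}=\mathrm{NP}$, the VRSD decision problem cannot be solved in time polynomial in $n$, $m$ and $M$. For each fixed $m$, it can be solved in time polynomial in $n$ and $M$.
\end{proposition}

\begin{proof}
The first claim holds because $M=1$ in Eq.~\ref{eq:instance}. For the second, let $A[i,j]$ be the set of sums of exactly $j$ of the vectors $v_1,\dots,v_i$. Then $A[i,0]=\{0\}$, $A[0,j]=\emptyset$ for $j\ge1$, and
\[
A[i,j]=A[i-1,j]\cup\bigl(v_i+A[i-1,j-1]\bigr)\qquad(1\le i\le n,\ 1\le j\le k).
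\]
Each of these $O(nk)$ sets has at most $(2kM+1)^m$ elements. Compute them all, and apply the test in step~1 of the proof of Theorem~\ref{thm:main} to every $d\in A[n,k]$.
\end{proof}

\section{Conclusion}
The VRSD decision problem is NP-complete because it contains exact cover by 3-sets. With incidence vectors as candidates, the number of selected items and the scale of their sum are determined automatically, so neither of the two transformations in the original proof is required. The argument also shows that the hardness does not depend on large numbers, unequal lengths or unequal relevance.

\appendix
\section{Limitations}
These results concern exact solutions in the worst case, with $k$ part of the input. For fixed $k$, trying all $\binom nk$ selections takes polynomial time. We make no claim about the quality of the greedy heuristic of \cite{gdz} or about embeddings that arise in practice.

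\section{Extended Related Work}\label{app:related}
The instance in Eq.~\ref{eq:instance} has a long history with other objectives. Natarajan \cite{natarajan} used it for sparse approximate solutions of linear systems, and Del Pia and Zhou \cite[Theorem~1]{dz} used it for sparse integer least squares. Eremeev, Kelmanov, Pyatkin and Ziegler \cite{ekpz} adjoined the vector $-\mathbf{1}_U$ to the incidence vectors to prove that finding a subset with a short sum is hard. They also gave a dynamic program over reachable sums in fixed dimension, and Proposition~\ref{prop:dp} uses the same method. Within diverse retrieval, Barman, Das, Gupta and Shiragur \cite{bdgs} proved hardness for a welfare objective by a reduction from a set packing problem, with scaled incidence vectors and an all-ones query. None of these hardness results concerns the cosine of a sum, and our proofs do not rely on them.

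\end{document}
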